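# Analyzing and Removing the Bias of Unbalanced-Optimal-Transport Generators in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models based on Unbalanced Optimal Transport (UOT) replace the marginal constraints of Optimal Transport (OT) by penalties. Even a perfectly trained generator therefore need not sample the data. In this paper, we determine what it does sample. For a Gaussian prior and an arbitrary data distribution on $[-1,1]^d$, the generated distribution is the data reweighted by an explicit function of the *balanced* OT potential. The total variation error is $O(t\sqrt{(1+t)/d})$, where $t$ is the dimension times the ratio of cost intensity to divergence weight, and this order is attained. The reweighting favors modes that are close to the prior in Wasserstein distance, almost regardless of their share of the data. For $1\ll t\ll d$, a vanishing contamination by white noise can capture the whole generator. Finally, we show that recentering the loss at the previous potentials removes the bias without changing $t$. For fixed $t$, $k$ recenterings leave a bias of $O(d^{-k/2})$, and the generator converges geometrically to the OT map.

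## 1 Introduction

The UOT-based generative model, UOTM (Choi et al., 2023), trains a generator and a potential adversarially, with cost $\tau\|x-y\|^2$ and two convex functions $g_1,g_2$ in the potential loss. Choi et al. (2024) found experimentally that strict convexity stabilizes training and that the cost counteracts mode collapse. They also introduced UOTM-SD, which raises a divergence weight $\alpha$ during training, and proved that the optimal plan converges to the OT plan as $\alpha\to\infty$.

In practice, these models operate far from this limit. Squared distances between images and noise are of order $d$, so the effective parameter is
$$t=\tau d/\alpha .$$
On CIFAR-10, the best UOTM of Choi et al. (2024) has $t\approx3$, and their best schedule runs from $t\approx15$ to $t\approx0.6$. At such values, the known bound on the marginals allows errors of order one. Moreover, that bound concerns the plan, whereas samples are produced by applying the generator to the unmodified prior. This leads to our question: **which distribution does the optimal UOTM generator produce, and which parts of the data does it favor?**

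(i) We show that in high dimension the whole schedule is described by one function of the data, the balanced OT potential, which we call the *energy*. (ii) We identify the energy and deduce how modes are reweighted and when they are lost. (iii) We prove that a simple modification of the loss removes the bias, at a rate that improves with the dimension. Our contributions are:

- A formula for the generated distribution with a sharp error term, requiring no density, smoothness or separation of the data (Theorem 3.1).
- A description of the energy, explicit mode weights, and a collapse theorem (Theorem 3.2, Corollary 3.3, Theorem 3.4).
- Geometric convergence of recentered UOTM with ratio $O(t/\sqrt d)$, through a sharp dimension-free inequality for the semi-dual gap (Theorems 4.1 and 4.2).

**Notations** Let $d\ge2$ and $\mu=\mathcal N(0,I_d)$. The data distribution $\nu$ is any probability measure on $\mathcal Y=\{\|y\|\le\sqrt d\}$, a ball containing $[-1,1]^d$. We put $c(x,y)=\|x-y\|^2/d$ and $W(\nu)=\mathcal W_2^2(\mu,\nu)/d$. We write $\|\rho-\rho'\|_{TV}=\sup_A|\rho(A)-\rho'(A)|$ and $s_\pm=\max(\pm s,0)$. We assume that $g_i\in C^2$, $g_i(0)=0$ and $g_i'=e^{\ell_i}$, where for some $\kappa>0$
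$$\ell_i(0)=0,\qquad 0<\ell_i'\le1\ \text{ on }\mathbb R,\qquad \ell_i'\ge\kappa\ \text{ on }(-\infty,1].\tag{1}$$
Both choices of Choi et al. (2024) satisfy (1) with $\kappa=1/4$: the KL choice $e^s-1$ and the softplus $\mathrm{SP}(s)=2\log(1+e^s)-2\log2$. The letter $C$ denotes constants that depend only on $\kappa$. All proofs are in Appendix A.

## 2 Background and Related Works

**Kantorovich OT** Each convex $\sqrt d$-Lipschitz function $\phi$ on $\mathbb R^d$ defines a *potential pair* and a generator:
$$u(x)=\frac{\|x\|^2-2\phi(x)}d,\qquad v(y)=\frac{\|y\|^2-2\phi^*(y)}d,\qquad T=\nabla\phi .\tag{2}$$
Here $u(x)+v(y)\le c(x,y)$, and for almost every $x$ equality holds exactly at $y=T(x)$. By Brenier (1991), exactly one such pair $(U,V)$, with generator $T_\star=\nabla\phi_\star$, satisfies $T_{\star\#}\mu=\nu$ and $\int U\,d\mu=0$. We call $V$ the **energy** of $\nu$. Its mean under $\nu$ is $W(\nu)$.

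**UOT as a Generative Model** After dividing by $\alpha$ and measuring potentials in units of $\tau d$, the dual UOT problem (Liero et al., 2018) solved by $\alpha$-scaled UOTM is
$$\min_{u(x)+v(y)\le c(x,y)}\ \int g_1(-tu)\,d\mu+\int g_2(-tv)\,d\nu .\tag{3}$$
It has a unique optimal potential pair (Lemma A.1). We denote its generator by $T_t$ and the **generated distribution** by $\hat\nu_t=T_{t\#}\mu$.

**Bias of UOT** Choi et al. (2023) bound the sum of the two marginal divergences of the optimal plan by $tW(\nu)$. Closed forms exist between Gaussians (Janati et al., 2020, with entropic regularization). For Gaussian inputs and KL penalties, Yang & Zhang (2026) derive high-dimensional limits of the optimal value and mass, including regimes where the penalty grows with the dimension. Our results concern the generated law and hold for arbitrary bounded data. UOT is often used to suppress outliers (Balaji et al., 2020; Choi et al., 2023), and Song et al. (2025) use a mini-batch UOT density ratio as a score for majority classes. We find a different mechanism in the high-dimensional population problem.

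**Gaussian Transport and Stability** The maximal correlation between a Gaussian and a given law is understood up to constants (Talagrand, 1987; Liu, 2025; Khribch & Chérief-Abdellatif, 2026). We turn the last of these results into a pointwise description of $V$. Variance inequalities for Brenier potentials were proved by Delalande & Mérigot (2023) on bounded domains, and extended to log-concave sources with a logarithmic loss by Letrouit & Mérigot (2024). Letrouit & Manole (2026) and Wang & Wang (2026) obtain linear stability in $\mathcal W_2$. Section 4 needs a dimension-free bound in terms of the semi-dual gap, which we prove by localization (Klartag, 2017).

## 3 Analyzing the Generated Distribution

### 3.1 A Single Formula for the Whole Schedule

Define
$$d\nu_t(y)=\frac{g_2'\big(a_t-tV(y)\big)}{g_1'(-a_t)}\,d\nu(y),\tag{4}$$
where $a_t$ is the unique real number for which $\nu_t$ has mass one. This number is the optimal translation of $(U,V)$ in (3), in the sense of Séjourné et al. (2022).

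**Theorem 3.1.** *For every $\nu$ and every $t>0$,*
$$\|\hat\nu_t-\nu_t\|_{TV}\le C\,t\sqrt{\frac{1+t}{d}} .$$
*Conversely, for the KL choice and $9\le t\le d^{1/3}$, there is a two-point $\nu$ with $\|\hat\nu_t-\nu_t\|_{TV}\ge t^{3/2}/(5\sqrt d)$.*

The two standard choices give a Gibbs law and a Fermi–Dirac law:
$$\text{KL:}\quad \nu_t\propto e^{-tV}\nu,\qquad\qquad \text{SP:}\quad \nu_t\propto\frac{\nu}{1+e^{tV-a_t}} .$$
The usual optimality condition expresses the second marginal of the plan through the unknown UOT potential. Theorem 3.1 replaces that potential by $V$, which depends on none of $t,g_1,g_2$. It does so even when $\hat\nu_t$ is far from $\nu$. In particular, **$g_1$ affects the leading-order output only through one scalar.**

### 3.2 What the Energy Measures

Define the integrated surprisal of a point $y$ by
$$J(y)=\frac1d\int_0^\infty \mathrm{KL}\big(\mathcal N(y,\sigma^2I)\,\big|\,\nu*\mathcal N(0,\sigma^2I)\big)\,d\sigma .$$
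It is large when $y$ remains distinguishable from the rest of the data over many noise levels.

**Theorem 3.2.** *(a) Let $\nu'$ have energy $V'$, and let $K=\mathrm{KL}(\nu'|\nu)<\infty$. Then*
$$0\le W(\nu')-\int V\,d\nu'\le4\sqrt{2K/d},\qquad \int|V-V'|\,d\nu'\le\frac{4(1+\sqrt{2K})}{\sqrt d}.$$
*(b) For every $\delta>0$, outside a set of $\nu$-measure at most $2e^{-d\delta^2/32}$,*
$$J(y)-\delta\ \le\ 1+\frac{\|y\|^2}d-V(y)\ \le\ 2\sqrt2\,J(y)+\delta .$$

By (a), any part of the data with mass $e^{-o(d)}$ has nearly the energy it would have alone. By (b), low energy comes from a small norm or a large surprisal. For mixtures, this gives explicit weights.

**Corollary 3.3.** *Let $\nu=\sum_{j=1}^n\beta_j\nu^j$, where each $\nu^j$ is a point mass in $\mathcal Y$ or a product measure on $[-1,1]^d$. Then*
$$\Big\|\hat\nu_t-\sum_j\beta_j\frac{g_2'(a-tW(\nu^j))}{g_1'(-a)}\,\nu^j\Big\|_{TV}\le Ce^{Ct}\,t\sqrt{\frac{\log 2n}{d}},$$
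*where $a$ makes the weights sum to one. Moreover, for $t\le1$ and $d\ge C$, the worst bias over all data distributions satisfies*
$$t/C\le\sup_\nu\|\hat\nu_t-\nu\|_{TV}\le Ct .\tag{5}$$

Thus **each mode is reweighted according to its own Wasserstein distance to the prior.** The modes may overlap. A point mass has $W(\delta_y)=1+\|y\|^2/d$, so on a training set of size $e^{o(d)}$ the generator favors images close to gray. Norms are not the only cause of bias. Uniform noise on $\{\pm1\}^d$ has $W=2-2\sqrt{2/\pi}\approx0.40$, while a single point of the same cube has $W=2$.

### 3.3 Collapse at Large Cost Intensity

The error in Theorem 3.1 is small for $t\ll d^{1/3}$. The preference for low energy persists up to $t$ of order $d$.

**Theorem 3.4.** *Let $\lambda\ge0$, $0<\delta\le1$ and $t\le\kappa\delta d/144$. Then*
$$\nu(V\le\lambda)\cdot\hat\nu_t(V>\lambda+\delta)\le7e^{-\kappa t\delta/12}.$$

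**Effect of Contamination** Take the uniform law on any $e^{o(d)}$ clean images, and mix in a fraction $\beta\le1/2$ of uniform noise on $\{\pm1\}^d$. Let $t\to\infty$, $t=o(d)$ and $\beta=e^{-o(t)}$. Theorem 3.2(a) gives $V\ge1-o(1)$ at every clean image. Together with the concentration of product energies in Appendix A.3, it also gives $\nu(V\le1/2)\ge\beta/2$ for large $d$. By Theorem 3.4 with $\lambda=1/2$ and $\delta=1/4$, **the probability of generating a clean image tends to zero**, although the contamination may vanish.

This does not contradict the observation that the cost helps training to find all modes. It shows that a large cost removes modes from the optimum itself. Table 1 summarizes the regimes.

**Table 1: The generated distribution as $d\to\infty$.**

| Divergence weight | Generated distribution |
|---|---|
| $\alpha\gg\tau d$ | the data, with worst-case bias of order $\tau d/\alpha$ |
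| $\alpha\asymp\tau d$ | the reweighted data (4) |
| $\tau\ll\alpha\ll\tau d$ | concentrated on the low-energy part of the data |

## 4 Towards an Unbiased Generator

**Motivation** By (5), a schedule guarantees bias $\varepsilon$ for all data only if it reaches $\alpha\gtrsim\tau d/\varepsilon$. This flattens the loss and gives up the strict convexity that Choi et al. (2024) identified as stabilizing. However, the proof of Theorem 3.1 shows that at fixed $t$ the *potential* is already within $O(d^{-1/2})$ of $V$, up to an additive constant. We therefore keep $t$ fixed and use the learned potentials as a baseline.

**Method** Let $g_1=g_2=\mathrm{SP}$, and let $(u_0,v_0)$ solve (3). Given $(u_k,v_k)$, let $(u_{k+1},v_{k+1})$ be the potential pair that solves
$$\min_{u(x)+v(y)\le c(x,y)}\ \int \mathrm{SP}\big(t(u_k-u)\big)\,d\mu+\int \mathrm{SP}\big(t(v_k-v)\big)\,d\nu .\tag{6}$$
Write $T^{(k)}$ for the generator of $(u_k,v_k)$. In adversarial form, the generator loss is unchanged. The potential loss requires frozen copies of the previous networks, since $u_k(x)=c(x,T^{(k)}(x))-v_k(T^{(k)}(x))$. The iteration is an instance of the nonquadratic proximal point method (Rockafellar, 1976; Teboulle, 1992). Our contribution is its rate.

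**Convergence** Each stage gains a factor of order $t/\sqrt d$, whatever the data.

**Theorem 4.1.** *There is a universal $C$ such that, if $Cte^t\le\sqrt d$, then for every $\nu$ and every $k\ge1$,*
$$\|T^{(k)}_\#\mu-\nu\|_{TV}\le e^t\Big(\frac{Ct}{\sqrt d}\Big)^k,\qquad \Big(\frac{\|T^{(k)}-T_\star\|_{L^2(\mu)}}{\sqrt d}\Big)^3\le C\sqrt d\,e^t\Big(\frac{Ct}{\sqrt d}\Big)^k .$$

For fixed $t$ and $k$, scheduling would have to multiply $\alpha$ by a factor of order $d^{k/2}$ to give the same guarantee on the bias. The main tool is the following inequality, whose integral is the suboptimality of $\phi_1$ in the semi-dual problem solved by $\phi_0$.

**Theorem 4.2.** *Let $\phi_0,\phi_1:\mathbb R^d\to\mathbb R$ be convex, with all their subgradients in one set of diameter $D$. Then*
$$\operatorname{Var}_\mu(\phi_1-\phi_0)\le\sqrt{\frac\pi2}\,D\int\big[\phi_1(x)+\phi_1^*(\nabla\phi_0(x))-\langle x,\nabla\phi_0(x)\rangle\big]\,d\mu(x).$$
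*The constant $\sqrt{\pi/2}$ is optimal in every dimension.*

## 5 Conclusion

We showed that a high-dimensional UOTM generator samples the data reweighted by a decreasing function of the balanced OT potential. Divergence scheduling therefore restores modes in order of their distance to the prior, and recentering removes the bias geometrically at a fixed divergence weight.

Our work has limitations. The theorems concern exact optimizers, so they do not account for network approximation, regularization or training dynamics. We have not tested recentering experimentally. Most constants are not optimized, so the bounds are not numerical guarantees at CIFAR-10 resolution. An analysis of (6) with inexact stages is a natural next step.

## References

- Y. Balaji, R. Chellappa, S. Feizi. Robust optimal transport with applications in generative modeling and domain adaptation. *NeurIPS*, 2020.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
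- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- J. Choi, J. Choi, M. Kang. Generative modeling through the semi-dual formulation of unbalanced optimal transport. *NeurIPS*, 2023.
- J. Choi, J. Choi, M. Kang. Analyzing and improving optimal-transport-based adversarial networks. *ICLR*, 2024.
- A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.
- E. M. Khribch, B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.
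- B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 2017.
- C. Letrouit, T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.
- C. Letrouit, Q. Mérigot. Gluing methods for quantitative stability of optimal transport maps. Preprint, 2024.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.
- J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
- T. Séjourné, F.-X. Vialard, G. Peyré. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank–Wolfe. *AISTATS*, 2022.
- H. Song, M. Gim, J. Choi. Reweighted flow matching via unbalanced OT for label-free long-tailed generation. arXiv:2509.25713, 2025.
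- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- M. Teboulle. Entropic proximal mappings with applications to nonlinear programming. *Math. Oper. Res.*, 1992.
- S. Wang, X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.
- J. Yang, Y. Zhang. High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693, 2026.

## A Proofs

**Notations and Assumptions** Put $L=4/\sqrt d$ and $\eta=t/\sqrt d$. We use the Gaussian Poincaré inequality and three further standard facts (Boucheron et al., 2013):

- A centered $M$-Lipschitz $f$ satisfies $\int e^{sf}d\mu\le e^{s^2M^2/2}$.
- For $|s|\le1/4$, we have $\int e^{s(\|x\|^2-d)}d\mu\le e^{2ds^2}$.
- The entropy inequality: $\int f\,d\rho\le\mathrm{KL}(\rho|\nu)+\log\int e^fd\nu$.

### A.1 Preliminaries

The following lemma covers both (3) and (6). We include it because the prior is not compactly supported.

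**Lemma A.1.** *Either let $(u_\circ,v_\circ)=(0,0)$, or let $g_1=g_2=\mathrm{SP}$ and let $(u_\circ,v_\circ)$ be a potential pair with $v_\circ\in L^1(\nu)$. Over Borel pairs with values in $[-\infty,\infty)$ and $u+v\le c$, the functional*
$$\int g_1(t(u_\circ-u))\,d\mu+\int g_2(t(v_\circ-v))\,d\nu$$
*is minimized by a unique potential pair. The minimum is at most $0$, $v\in L^1(\nu)$, and the generator $T$ satisfies*
$$T_\#(w_1\mu)=w_2\nu,\qquad w_1=g_1'(t(u_\circ-u)),\quad w_2=g_2'(t(v_\circ-v)).\tag{7}$$

*Proof.* By (1), each $g_i$ is increasing, strictly convex and bounded below, and $g_i(s)\ge s$. The baseline is feasible with value $0$. Two $c$-transforms replace any pair of finite value by a potential pair without increasing the value.

Take a minimizing sequence $\phi_n$. If $\phi_n(0)\to+\infty$ along a subsequence, then $u_n\to-\infty$ pointwise. If $\phi_n(0)\to-\infty$, then $v_n\to-\infty$, because $\phi_n^*\ge-\phi_n(0)$. Fatou's lemma excludes both cases. Hence a subsequence converges locally uniformly to some $\phi$, and $\liminf\phi_n^*\ge\phi^*$. By Fatou's lemma, $\phi$ is optimal. Strict convexity gives uniqueness of $u$, and hence of the pair. Since $v$ is bounded above and $g_2(s)\ge s$, we have $v\in L^1(\nu)$.

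For $\chi\in C(\mathcal Y)$, put $u_s(x)=\min_y[c(x,y)-v(y)-s\chi(y)]$. Then $|u_s-u|\le|s|\|\chi\|_\infty$. Where the minimizer at $s=0$ is unique, compactness and lower semicontinuity give $\partial_su_s|_{s=0}=-\chi\circ T$. Condition (1) implies $g_i'(s+h)\le e^{|h|}g_i'(s)$ and $g_i'(s)\le e\,(g_i(s)-\inf g_i)$. We may therefore differentiate the value of $(u_s,v+s\chi)$ under the integrals. This gives $\int\chi(T)w_1\,d\mu=\int\chi w_2\,d\nu$. ∎

For any potential pair $(u,v)$ with generator $T$, define
$$\bar u=\int u\,d\mu,\qquad p=u-\bar u-U,\qquad q=v+\bar u-V .$$
By (2), $p$ is centered and $L$-Lipschitz. Each of the two pairs is feasible, and each is tight along its own generator. Hence
$$q(T_\star(x))\le-p(x)\le q(T(x))\qquad\text{for a.e. }x.\tag{8}$$
In particular,
$$\int e^{sq}\,d\nu\le e^{s^2L^2/2}\qquad(s>0).\tag{9}$$
Applying Cauchy–Schwarz to the two terms of $u$ in (2) gives
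$$\int e^{s|u-\bar u|}\,d\mu\le2e^{8s^2/d}\qquad(0\le s\le d/8).\tag{10}$$
Integrating $v(y)\le c(x,y)-u(x)$ in $x$ gives $v\le2-\bar u$.

Finally, $V(T_\star(x))=c(x,T_\star(x))-U(x)$ is at least $-U(x)$, and its absolute value grows at most linearly in $\|x\|$. So $V$ has all exponential moments under $\nu$. By (10) and Jensen's inequality,
$$V\le2,\qquad\int e^{\sqrt d\,V_-/8}\,d\nu\le3,\qquad\int e^{tV_-}\,d\nu\le3^{8\eta}\quad\text{if }\eta\le1/8.\tag{11}$$

### A.2 Proof of Theorem 3.1

Let
$$H(b)=\log\int g_2'(b-tV)\,d\nu-\ell_1(-b).$$
This function is strictly increasing, and $H'\ge\kappa$ on $[-1,\infty)$. By dominated convergence, $H(b)\to-\infty$ as $b\to-\infty$. Thus $H$ has a unique zero, which is $a_t$.

Put $\varepsilon=\eta\sqrt{1+t}$. We may assume that $\varepsilon$ is below a small constant depending on $\kappa$, since otherwise the bound is trivial. Let $(u,v)$ solve (3), and set
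$$a=t\bar u,\qquad\tilde w_i=\frac{w_i}{g_1'(-a)},\qquad\omega=\frac{g_2'(a-tV)}{g_1'(-a)},\qquad Z=\int\omega\,d\nu=e^{H(a)}.$$

**Step 1: the source weight is nearly constant.** Since $\ell_1$ is 1-Lipschitz, $|\tilde w_1-1|\le t|u-\bar u|e^{t|u-\bar u|}$. By (10) with $s=\sqrt d/8$, we get $\|\tilde w_1-1\|_{L^2(\mu)}\le C\eta$. Then (7) gives $\|\hat\nu_t-\tilde w_2\nu\|_{TV}\le C\eta$.

**Step 2: replacing $v$ by $V$.** We have $-tv=a-tV-tq$. Since $\ell_2$ is increasing and 1-Lipschitz,
$$|\tilde w_2-\omega|\le t\,q_-\tilde w_2+t\,q_+\omega .$$
For the first term, (7), (8) and Step 1 give
$$\int q_-\tilde w_2\,d\nu\le\int p_+\tilde w_1\,d\mu\le CL .$$
For the second, let $\rho=\omega\nu/Z$ and $K=\mathrm{KL}(\rho|\nu)$, which is finite. The function $h=\ell_2(a-tV)-\ell_2(a)$ lies between $-2t$ and $tV_-$. By the entropy inequality and (11),
$$K=\int h\,d\rho-\log\int e^h\,d\nu\le t\int V_-\,d\rho+2t\le8\eta(K+\log3)+2t .$$
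Hence $K\le Ct$. By (9), $\int e^{sq_+}d\nu\le2e^{s^2L^2/2}$. The entropy inequality, optimized over $s$, now gives
$$\int q_+\,d\rho\le L\sqrt{2(K+\log2)}\le CL\sqrt{1+t}.$$
Altogether, $\|\hat\nu_t-\omega\nu\|_{TV}\le C\varepsilon(1+Z)$. Comparing total masses yields $|Z-1|\le C\varepsilon$, and therefore $\|\hat\nu_t-\rho\|_{TV}\le C\varepsilon$.

**Step 3: replacing $a$ by $a_t$.** Step 2 gives $|H(a)|\le C\varepsilon$. By (11), $H(0)\le C\eta$, so $H(-1)\le C\eta-\kappa<\min(H(a),0)$. Thus both $a$ and $a_t$ exceed $-1$, and $|a-a_t|\le C\varepsilon/\kappa$. The logarithms of the densities of $\rho$ and $\nu_t$ differ by at most $2|a-a_t|$. This proves the upper bound.

**Step 4: sharpness.** Let $g_1=g_2=e^s-1$, $y_0=0$, $y_1=\sqrt d\,e_1$ and $N\sim\mathcal N(0,1)$. Define
$$M=\mathbb E\exp\Big(\frac{2\eta|N|}{\sqrt{1+2t/d}}\Big),$$
and let $\nu$ be the law on $\{y_0,y_1\}$ with $\nu(y_0)/\nu(y_1)=e^{-t}/M$.

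For $\phi(x)=\sqrt d\,(x_1)_++b$, we have $v(y_1)-v(y_0)=1$ and $w_1\propto\exp(-t\|x\|^2/d+2\eta(x_1)_+)$. Both sides of (7) therefore give $y_1$ exactly $M$ times the mass of $y_0$. A suitable $b$ equates the total masses, so (7) holds. By convexity of (3), this pair is optimal. Hence $\hat\nu_t$ is uniform on $\{y_0,y_1\}$.

The map $T_\star$ switches from $y_0$ to $y_1$ at $x_1=-r$, where $\mathbb P(N>r)=\nu(y_0)\le e^{-t}$. Thus $V(y_1)-V(y_0)=1+2r/\sqrt d$, and
$$\log\frac{\nu_t(y_0)}{\nu_t(y_1)}=2\eta r-\log M .$$
The standard bound $\mathbb P(N>r)\ge e^{-r^2}/4$ gives $r\ge\sqrt{t-\log4}\ge0.9\sqrt t$. Since $\eta\le t^{-1/2}\le1/3$, Gaussian concentration gives $\log M\le2\eta\sqrt{2/\pi}+2\eta^2\le0.8\,\eta\sqrt t$. So the log-odds are at least $\eta\sqrt t$. As $\eta\sqrt t\le1$,
$$\|\hat\nu_t-\nu_t\|_{TV}\ge\tfrac12\tanh(\eta\sqrt t/2)\ge\eta\sqrt t/5 .\qquad∎$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

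*Proof of Theorem 3.2(a).* Apply (8) and (9) to the balanced pair $(U',V')$ of $\nu'$, so that $q=V'-V$. The right inequality in (8) gives $\int q\,d\nu'\ge0$ and $\int q_-\,d\nu'\le\int p_+\,d\mu\le L/2$. The entropy inequality and (9) give $\int q\,d\nu'\le L\sqrt{2K}$. Both claims follow, since $\int V'd\nu'=W(\nu')$ and $|q|=q+2q_-$. ∎

*Proof of Theorem 3.2(b).* For a law $\rho$ with finite second moment, let $\mathcal G(\rho)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\mu$ and $\rho$. For independent $Y\sim\rho$ and $X\sim\mu$, let $\mathcal J(\rho)=\frac1d\int_0^\infty I(Y;Y+\sigma X)\,d\sigma$, where $I$ is mutual information. Corollary 2 of Khribch & Chérief-Abdellatif (2026) states that
$$\mathcal J(\rho)\le\tfrac2d\,\mathcal G(\rho)\le2\sqrt2\,\mathcal J(\rho).$$

Let $\nu(A)=e^{-h}>0$ and $\rho=\nu(\cdot\,|A)$, so that $\mathrm{KL}(\rho|\nu)=h$. Put $S(y)=1+\|y\|^2/d-V(y)$. Since $W(\rho)=1+\frac1d\int\|y\|^2d\rho-\frac2d\mathcal G(\rho)$, part (a) gives
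$$\mathcal J(\rho)\le\int S\,d\rho\le2\sqrt2\,\mathcal J(\rho)+L\sqrt{2h}.\tag{12}$$

Write $\gamma_\sigma=\mathcal N(0,\sigma^2I)$. The chain rule for relative entropy gives
$$\int\mathrm{KL}(\delta_y*\gamma_\sigma|\nu*\gamma_\sigma)\,d\rho(y)=I(Y;Y+\sigma X)+\mathrm{KL}(\rho*\gamma_\sigma|\nu*\gamma_\sigma).$$
The last term is at most $h$ by data processing, and at most $2d/\sigma^2$ by joint convexity. Integrating in $\sigma$ yields
$$\mathcal J(\rho)\le\int J\,d\rho\le\mathcal J(\rho)+\tfrac L2\sqrt{2h}.\tag{13}$$

Take $A=\{S>2\sqrt2J+\delta\}$ or $A=\{S<J-\delta\}$. If $\nu(A)>0$, then (12) and (13) force $\delta\le L\sqrt{2h}$. Hence each set has measure at most $e^{-d\delta^2/32}$. ∎

*Proof of Corollary 3.3.* Let $V^j$ be the energy of $\nu^j$, and put $W_j=W(\nu^j)$. For a point mass, $V^j=W_j$ almost surely. For a product measure, the Brenier potential is $\sum_i\varphi_i(x_i)$ with each $\varphi_i$ 1-Lipschitz. Along the transport map,
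$$V^j=\frac1d\sum_i\big[\varphi_i'(x_i)^2-2x_i\varphi_i'(x_i)+2\varphi_i(x_i)\big].$$
The summands are independent with bounded variances, so $\int|V^j-W_j|\,d\nu^j\le C/\sqrt d$. Since $\mathrm{KL}(\nu^j|\nu)\le\log(1/\beta_j)$, Theorem 3.2(a) and Jensen's inequality give
$$\sum_j\beta_j\int|V-W_j|\,d\nu^j\le C\sqrt{\log(2n)/d}.$$

We may assume that the claimed bound is small. Let $f(s)=g_2'(a_t-ts)/g_1'(-a_t)$. This function is decreasing, and $\log f$ is $t$-Lipschitz. From $\int f(V)\,d\nu=1$ and $V\le2$ we get $f(0)\le e^{2t}$. As $W_j\ge0$,
$$|f(V)-f(W_j)|\le e^{2t}\big(t|V-W_j|+e^{tV_-}-1\big).$$
Integrating and using (11) shows that $\nu_t$ is within the claimed bound of $\sum_j\beta_jf(W_j)\nu^j$. To replace $a_t$ by $a$, repeat Step 3 of Appendix A.2 with the function $\log\sum_j\beta_jg_2'(b-tW_j)-\ell_1(-b)$. Theorem 3.1 then gives the first claim.

For the upper bound in (5), the density of $\nu_t$ is proportional to $e^h$ with $-2t\le h\le tV_-$. By (11), $\|\nu_t-\nu\|_{TV}\le Ct$, and Theorem 3.1 applies.

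For the lower bound, take $\nu=\frac12(\delta_0+\delta_{\sqrt de_1})$, whose modes have $W_j=1,2$. Normalization forces $a\le2t$, so $a-t\le1$. The predicted log-odds are $\ell_2(a-t)-\ell_2(a-2t)\ge\kappa t$. The first claim has error at most $Ct/\sqrt d$, which is negligible for $d\ge C$. ∎

### A.4 Proof of Theorem 3.4

We use the notation of Appendix A.2, without assuming that $\varepsilon$ is small. Put $\beta=\nu(V\le\lambda)$ and $\theta=e^{-d\delta^2/288}$. The hypothesis on $t$ gives $\theta\le e^{-\kappa t\delta/12}$, so we may assume $\beta\ge2\theta$. By (8) and Gaussian concentration,
$$\nu(q>\delta/3)\le\theta,\qquad\hat\nu_t(q<-\delta/3)\le\theta .$$
By (10), both $\int\tilde w_1\,d\mu$ and $\int\tilde w_1^{-1}d\mu$ are at most $\Lambda=2e^{8t^2/d}$.

Let $s=a-t\lambda-t\delta/3$. The set $\{V\le\lambda,\ q\le\delta/3\}$ has $\nu$-measure at least $\beta/2$, and $-tv\ge s$ on it. Equality of masses in (7) gives
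$$\tfrac\beta2\,g_2'(s)\le\Lambda\,g_1'(-a).\tag{14}$$
If $s>0$, then $a\ge s$, so $g_2'(s)\ge1$ and $g_1'(-a)\le e^{-\kappa s}$. In every case, therefore, $e^{\kappa s_+}\le2\Lambda/\beta$.

On $A=\{V>\lambda+\delta,\ q\ge-\delta/3\}$ we have $-tv\le s-t\delta/3$. By Cauchy–Schwarz, (7), (14) and (1),
$$\hat\nu_t(A)^2\le\int\tilde w_1^{-1}d\mu\int_A\tilde w_2\,d\nu\le\frac{2\Lambda^2}\beta\,\frac{g_2'(s-t\delta/3)}{g_2'(s)}\le\frac{2\Lambda^2}\beta\,e^{\kappa s_+-\kappa t\delta/3}.$$
Hence $\beta^2\hat\nu_t(A)^2\le32\,e^{24t^2/d-\kappa t\delta/3}\le32\,e^{-\kappa t\delta/6}$. The claim follows from $\hat\nu_t(V>\lambda+\delta)\le\hat\nu_t(A)+\theta$. ∎

### A.5 Proof of Theorem 4.2

Put $f=\phi_1-\phi_0$. The integrand in the theorem equals
$$B(x)=\sup_{x'}\big[\phi_1(x)-\phi_1(x')+\langle x'-x,\nabla\phi_0(x)\rangle\big]\ge0 .$$

**Step 1: one dimension.** Let $\rho=e^{-w}$ be a probability density on an interval, with $w''\ge1$ and distribution function $R$. We first show
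$$R(1-R)\le\sqrt{\pi/8}\;\rho .\tag{15}$$
Let $\Phi$ be the standard Gaussian distribution function. Comparing the Gaussian measures of a square and its inscribed disk gives $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$. This is (15) for the Gaussian. The increasing map from the Gaussian to $\rho$ is 1-Lipschitz (Caffarelli, 2000), which gives (15) in general.

Let $\phi_0,\phi_1$ be convex on $\mathbb R$, with right derivatives in an interval $\mathcal Z$ of length $D$. For $z\in\mathcal Z$, put $b_i(z)=\inf\{s:\phi_i'(s)>z\}\in[-\infty,\infty]$. Let $I_z$ be the open interval between $b_0(z)$ and $b_1(z)$. For almost every $(s,z)$, we have $s\in I_z$ exactly when $z$ lies between $\phi_0'(s)$ and $\phi_1'(s)$. If $\phi_0'(s)\ge\phi_1'(s)$, then
$$B(s)=\int_s^\infty\big(\phi_0'(s)-\phi_1'(r)\big)_+dr=\int_{\phi_1'(s)}^{\phi_0'(s)}(b_1(z)-s)\,dz .$$
The other case is symmetric. Thus, for almost every $s$,
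$$|f'(s)|=\int_{\mathcal Z}\mathbf 1_{I_z}(s)\,dz,\qquad B(s)=\int_{\mathcal Z}\mathbf 1_{I_z}(s)\,|s-b_1(z)|\,dz .\tag{16}$$

Hoeffding's identity reads $\operatorname{Var}_\rho f=\iint Q(s,s')f'(s)f'(s')\,ds\,ds'$, where $Q(s,s')=R(s\wedge s')(1-R(s\vee s'))$. Let $f_z(s)=\int_0^s\mathbf 1_{I_z}$. Since $Q\ge0$, (16) and Cauchy–Schwarz give
$$\operatorname{Var}_\rho f\le\operatorname{Var}_\rho\Big(\int_{\mathcal Z}f_z\,dz\Big)\le D\int_{\mathcal Z}\operatorname{Var}_\rho f_z\,dz .$$
By symmetry, the integral of $Q$ over $I_z\times I_z$ is twice its integral over the pairs with $s'$ between $s$ and $b_1(z)$. Also $Q(s,s')\le R(s)(1-R(s))$. By (15),
$$\operatorname{Var}_\rho f_z\le2\int_{I_z}R(s)(1-R(s))\,|s-b_1(z)|\,ds\le\sqrt{\pi/2}\int_{I_z}|s-b_1(z)|\,\rho(s)\,ds .$$
Integrating in $z$ and using (16) yields $\operatorname{Var}_\rho f\le\sqrt{\pi/2}\,D\int B\rho$.

**Step 2: localization.** Adding a constant to $\phi_1$ changes neither side of the theorem, so assume $\int f\,d\mu=0$. We use Theorem 1.2 of Klartag (2017), specialized to the Gaussian. If $\int f\,d\mu=0$ and $\int(1+\|x\|)|f|\,d\mu<\infty$, it writes $\mu$ as a mixture of probability measures $\mu_I$ with $\int f\,d\mu_I=0$. Each $\mu_I$ is either a point mass or has density $e^{-w}$, with $w''\ge1$, on an interval of a line.

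For almost every $I$, the function $\phi_0$ is differentiable $\mu_I$-almost everywhere. At such points, restricting the supremum in $B$ to the line can only decrease it. The derivatives along the line lie in an interval of length $D$. Step 1 therefore gives $\int f^2d\mu_I\le\sqrt{\pi/2}\,D\int B\,d\mu_I$. For point masses the left side vanishes. Averaging over $I$ proves the inequality.

**Step 3: optimality.** Take $\phi_0=D(x_1)_+$ and $\phi_1=D(x_1-h)_+$. As $h\downarrow0$, we have $\operatorname{Var}_\mu f\sim D^2h^2/4$ and $\int B\,d\mu\sim Dh^2/(2\sqrt{2\pi})$. Their ratio tends to $\sqrt{\pi/2}\,D$. ∎

### A.6 Proof of Theorem 4.1

In this section, $\|p\|$ denotes the norm in $L^2(\mu)$. For any potential pair, $c(x,y)-u(x)-v(y)=\frac2d[\phi(x)+\phi^*(y)-\langle x,y\rangle]$. Its integral along $T_\star$ is $-\int q\,d\nu$. Theorem 4.2 with $D=2\sqrt d$ therefore becomes
$$\|p\|^2\le\sqrt{\pi/2}\;L\Big(-\int q\,d\nu\Big).\tag{17}$$
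Let $p_k,q_k$ be the errors of $(u_k,v_k)$. Define
$$F(s)=s^2e^{s/(2L)},\qquad\mathcal E_k=\|p_k\|^2+\int F(|q_k|)\,d\nu .$$
The exponential weight lets us control data points that the current generator almost never produces.

**Step 1: a moment comparison.** We claim that every centered $L$-Lipschitz $p$ satisfies
$$\int F(|p|)\,d\mu\le C\|p\|^2 .\tag{18}$$
Let $h=(|p|/L-2)_+$, $A=\{h>0\}$ and $\zeta=e^{h/2}-1$. Then $\mu(A)\le\|p\|^2/(4L^2)\le1/4$. Since $\zeta$ vanishes off $A$, Cauchy–Schwarz and the Poincaré inequality give
$$\tfrac34\int\zeta^2d\mu\le\operatorname{Var}_\mu\zeta\le\tfrac14\int_A(1+\zeta)^2d\mu\le\tfrac12\mu(A)+\tfrac12\int\zeta^2d\mu .$$
Hence $\int_Ae^h\,d\mu\le6\mu(A)$. On $A$ we have $F(|p|)\le CL^2e^h$, and off $A$ we have $F(|p|)\le e\,p^2$. This proves (18).

**Step 2: the initial error.** The minimum in (3) is at most $0$, and $\mathrm{SP}(s)\ge\max(s,-\log4)$. Hence $t\bar u_0\ge-\log4$. Since $v_0\le2-\bar u_0$, we obtain $w_2\ge e^{-2t}/4$. Also $w_1\le2$. By (7), (8) and (18),
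$$\mathcal E_0\le\|p_0\|^2+\int F((p_0)_-)\,d\mu+8e^{2t}\int F((p_0)_+)\,d\mu\le Ce^{2t}L^2 .$$

**Step 3: the weights at stage $k+1$.** Assume $t^2\mathcal E_k\le1/2$. Write $p,q,w_1,w_2$ for the quantities at stage $k+1$. The function $G(s)=\mathrm{SP}(s)-s=2\log\cosh(s/2)$ satisfies $G'(s)^2\le G(s)\le s^2/4$.

Compare the minimizer of (6) with $(U+\bar u_k,V-\bar u_k)$. This competitor maximizes $\int u\,d\mu+\int v\,d\nu$ among feasible pairs, so
$$\int G(t(u_k-u_{k+1}))\,d\mu+\int G(t(v_k-v_{k+1}))\,d\nu\le\int G(tp_k)\,d\mu+\int G(tq_k)\,d\nu\le\frac{t^2\mathcal E_k}4 .$$
This has two consequences:
$$r^2:=\int(w_1-1)^2d\mu+\int(w_2-1)^2d\nu\le\frac{t^2\mathcal E_k}4,\qquad t|\bar u_k-\bar u_{k+1}|\le1 .\tag{19}$$
The second follows from Jensen's inequality and $G(1)>1/8$.

**Step 4: controlling $q$ by $p$.** By (8), $\int F(q_+)\,d\nu\le\int F(p_-)\,d\mu$. To treat $q_-$, let $A=\{t(v_k-v_{k+1})<-2\}$. Off $A$ we have $w_2\ge1/5$. Since $w_1\le2$, (7) and (8) give
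$$\int_{A^c}F(q_-)\,d\nu\le10\int F(p_+)\,d\mu .$$
On $A$, the second bound in (19) gives $q>q_k+1/t$. There, $F(q_-)\le e^{-1/(2Lt)}F(|q_k|)\le4L^2t^2F(|q_k|)$. With (18), we conclude that
$$\mathcal E_{k+1}\le C\|p\|^2+4L^2t^2\mathcal E_k<\infty .\tag{20}$$

**Step 5: contraction.** By (7) and (8), $\int pw_1\,d\mu+\int qw_2\,d\nu\ge0$. Since $p$ is centered,
$$-\int q\,d\nu\le\int p(w_1-1)\,d\mu+\int q(w_2-1)\,d\nu\le r\sqrt{\mathcal E_{k+1}} .$$
Combining this with (17), (19) and (20) gives
$$\mathcal E_{k+1}\le CLt\sqrt{\mathcal E_k\mathcal E_{k+1}}+4L^2t^2\mathcal E_k .$$
Hence $\sqrt{\mathcal E_{k+1}}\le CLt\sqrt{\mathcal E_k}$.

If the constant in the hypothesis is large enough, then $t^2\mathcal E_0\le1/2$ and this contraction factor is less than one. By induction,
$$\sqrt{\mathcal E_k}\le Ce^tL\,(CLt)^k\qquad\text{for all }k\ge0 .$$
By (7) and (19), $\|T^{(k+1)}_\#\mu-\nu\|_{TV}\le r\le\frac t2\sqrt{\mathcal E_k}$. This gives the first bound of the theorem.

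For the maps, we use Theorem 3 of Wang & Wang (2026), with the Gaussian source and their parameter $\lambda=d$. For convex $\sqrt d$-Lipschitz $\phi,\tilde\phi$, it implies
$$\|\nabla\phi-\nabla\tilde\phi\|_{L^2(\mu)}^3\le16\sqrt3\,d^{3/2}\operatorname{Var}_\mu(\phi-\tilde\phi)^{1/2}.$$
If $\phi^{(k)}$ defines the pair $(u_k,v_k)$, then $\operatorname{Var}_\mu(\phi^{(k)}-\phi_\star)^{1/2}=\frac d2\|p_k\|\le\frac d2\sqrt{\mathcal E_k}$. The second bound follows. ∎
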